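# Collaborative Prediction with Expert Advice in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative prediction with expert advice, $N$ agents take turns choosing among $K$ experts, and every set of honest agents should do nearly as well as its best common expert. Christiano (2016) obtained regret $\widetilde O(\sqrt{NT})$ by storing a weight for every agent–expert pair, and asked whether storage of order $N+K$ could suffice. We resolve this question up to polylogarithmic factors. For oblivious losses the answer is yes: with $S\ge N\,\mathrm{polylog}(NKT)$ bits and $T\ge NK$ rounds, the optimal regret is $\widetilde\Theta(\sqrt{NT(1+K/S)})$. For adaptive losses the answer is no: regret $\widetilde O(\sqrt{NT})$ requires $\widetilde\Omega(NK)$ bits. Our algorithms are decentralized, exchange only expert IDs, and tolerate any number of dishonest agents.

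## 1 Introduction

Prediction with expert advice is a basic model of repeated decision making. A learner picks one of $K$ experts in each round and tries to match the best expert in hindsight. We call the experts *arms*, since we also consider bandit feedback.

Christiano [9] introduced a collaborative version with $N$ agents. One agent acts in each round, tastes may differ across agents, and some agents may lie. His algorithm guarantees regret $O(\sqrt{T(N+\log K)})$ to every set of honest agents, relative to the best single arm for that set. It stores $NK$ weights. Under the heading "Memory requirements", [9, Section 3] asks whether $O(N+K)$ storage is possible.

**Problem Motivation:** Consider a service with a million users and a million items. It can afford a short record for each user and each item, but not one for each pair. A user's record then describes only a few items, so the search for good items must be shared. However, the service does not know which users agree, the quality of an item can change, and many accounts may be fake.

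Our starting point is the work of Chawla, Vial, Shakkottai and Srikant [8] on agents who face different stochastic bandits. Their agents keep small active sets and pass around arm IDs, without finding out who shares their bandit. Each best arm spreads as a separate rumor, which the analysis isolates by coupling it with a fictitious process. They use this idea to divide the cost of exploration. We use it to divide the cost of storage, with arbitrary loss sequences.

### 1.1 Key Contributions

**Algorithms:** We first give a bandit algorithm in which each agent stores, and ever publishes, only polylogarithmically many bits. Running it on disjoint groups of arms gives the full feedback algorithm.

**Spreading despite adversarial losses:** The analysis in [8] rests on a phase after which recommendations are always correct. No such phase exists here. Instead, we show that regret against an arm makes the number of its recommendations grow multiplicatively. Each agent makes few recommendations, so the regret must be small.

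**Upper bounds:** With bandit feedback and $\widetilde O(N)$ bits in total, every honest set has regret $\widetilde O(\sqrt{(N+K)T})$ (Theorem 1). With full feedback and $S$ bits, the regret is $\widetilde O(\sqrt{NT(1+K/S)})$ (Theorem 2). Thus $\widetilde O(N+K)$ bits give regret $\widetilde O(\sqrt{NT})$.

**Lower bounds:** Both rates are tight up to polylogarithmic factors, and $N/2$ bits force linear regret (Theorem 3). If losses may react to past pulls, the regret is $\widetilde\Omega(\sqrt{NT\cdot NK/S})$ for $S\ge N$ (Theorem 4). In that model the storage used in [9] is essentially optimal.

### 1.2 Related Work

Srinivas et al. [18] and Peng and Zhang [16] began the study of memory for a single agent. Peng and Rubinstein [15] obtained the near-optimal regret $\widetilde O(\sqrt{KT/S})$ for oblivious losses. For a single bandit with polylogarithmic memory, Braverman et al. [4] obtained $\widetilde O(KT^{2/3})$, and Xing et al. [20, Appendix D] recently reported $\widetilde O(\sqrt{KT})$. We claim no new upper bound for $N=1$.

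For $N$ agents with limited memory, the best earlier guarantees we know come from running these algorithms separately for each agent. The table omits polylogarithmic factors.

| Method | Feedback | Total memory | Regret |
|---|---|---|---|
| Christiano [9] | full | $NK$ | $\sqrt{NT}$ |
| [15] at each agent | full | $N+K$ | $\sqrt{NT\min\{N,K\}}$ |
| **Theorem 2** | full | $N+K$ | $\sqrt{NT}$ |
| [20] at each agent | bandit | $N$ | $\sqrt{NKT}$ |
| **Theorem 1** | bandit | $N$ | $\sqrt{(N+K)T}$ |

Appendix A discusses other work and credits the techniques we borrow.

## 2 Problem Setup

There are $N$ agents, $K$ arms and $T$ rounds, and these numbers are known. In round $t$, agent $i_t$ pulls an arm $I_t$ and incurs loss $\ell_t(I_t)$, where $\ell_t\in[0,1]^K$. We consider two scenarios:

(i) *Bandit Feedback* - the agent observes only $\ell_t(I_t)$.

(ii) *Full Feedback* - the agent observes $\ell_t$.

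Agents communicate by appending arm IDs to a public board, which enforces a quota of entries per agent. Honest agents follow the algorithm. The others may append arbitrary entries between rounds, within their quotas. Nobody is told who is honest.

**Assumption 1.** The schedule $(i_t)$, the set of honest agents and their losses are fixed in advance. Dishonest agents may know all of these and may react to the board, but they do not see honest agents' coins or pulls.

For a set $\mathcal C$ of honest agents and an arm $a$, let $T_{\mathcal C}=|\{t:i_t\in\mathcal C\}|$ and
$$\mathrm{Reg}(\mathcal C,a)=\sum_{t:\,i_t\in\mathcal C}\big(\ell_t(I_t)-\ell_t(a)\big).$$
We want $\mathbb E[\mathrm{Reg}(\mathcal C,a)]$ to be small for every $\mathcal C$ and $a$. The losses of different agents need not be related.

*Memory* is the worst-case number of bits carried between rounds, including the board. Our upper bounds also cover a central server that receives possibly false loss reports, as in [9]. The server simulates every agent with private coins, and a false report affects other agents only through the board.

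## 3 *Bandit Feedback* Algorithm

### 3.1 Key Algorithmic Principles

**Active Sets -** Each agent runs a bandit learner on a small set of slots, each holding an arm.

**Candidates -** An agent occasionally samples a board entry and tests that arm against its learner. The evidence is kept in one integer, the *height* of the candidate. At dyadic times, a few candidates are moved to the active set at random.

**Arm Recommendations -** A candidate whose height reaches the agent's threshold is appended to the board. The threshold doubles after every fixed number of recommendations.

### 3.2 Algorithm Description

**Initialization:** The input is $\varepsilon$, where $1/\varepsilon\ge3$ is an integer. Set
$$L=\lceil100\log_2(2NKT)\rceil,\qquad m=128L^7,\qquad D=mL,\qquad V=24mL,$$
$$Z=K+NVL,\qquad \pi=\frac1{8m},\qquad \eta=\frac\varepsilon D,\qquad \rho=\frac{\varepsilon}{256L^3}.$$
The board starts with the entries $1,\dots,K$, which need not be stored. Like the sticky sets of [7, 8], they keep every arm in circulation. The quota is $VL$, so the board never exceeds $Z$ entries.

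Each agent has $D$ slots, each initially holding arm $1$ with weight $w_e=1$. It also has $m$ empty *lanes*, each able to hold one candidate. After $k$ recommendations, its threshold is $2^{\lfloor k/V\rfloor}$.

**Checkpoints:** Each agent numbers its own rounds $1,2,\dots$. Let $2^{\nu(x)}$ be the largest power of two dividing $x$, and define the *block* $B(x)=(x,x+2^{\nu(x)}]$. A candidate born in round $x$ has checkpoints $x_1=x$ and $x_{j+1}=x_j+2^{\nu(x_j)}$.

**Playing the active set:** Let $p_e=w_e/\sum_fw_f$. Let $P_t$ be the law of the arm in a slot drawn from $p$ at the start of round $t$. Below, $X$ is a Bernoulli variable whose mean is the loss just observed.

**Algorithm 1** (at one agent, in its round $t$)

1. Choose exactly one of the following at random.
   - **Learn** (probability $1/2$). Draw $e\sim p$, pull its arm, and set $z=Xp_e/(p_e+\eta)$. For every slot $f$, update
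   $$w_f\leftarrow\Big\lceil w_f\Big(1+\eta z-\mathbf 1(f=e)\frac{\eta X}{p_e+\eta}\Big)\Big\rceil .$$
   - **Test** (probability $\pi$ for each occupied lane). Do one of three things, each with probability $1/3$:
     - pull the candidate's arm and subtract $X$ from its height;
     - pull from $P_t$ and add $X$ to its height;
     - pull from $P_t$ and, with probability $3\varepsilon$, subtract $1$ from its height.

     If the height is now at most $0$, remove the candidate. If it equals the threshold, append the arm to the board and remove the candidate.
   - **Birth** (probability $\rho$). Pull from $P_t$ and draw a uniform index in $[Z]$. If the board has an entry there, put that arm in a free lane as a candidate of height $0$. If no lane is free, the birth is *skipped*.
   - **Idle** (the remaining probability, at least $1/4$). Pull from $P_t$.
2. Independently *recruit* each candidate with checkpoint $t$, with probability $1/(2L)$. A recruit leaves its lane, and its arm is written into a slot that is not reserved for round $t+1$. That slot keeps its weight and is reserved for $B(t)$.

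At most $L$ blocks contain a given round, and each has at most $m$ recruits. Hence a slot is always available.

### 3.3 Regret Guarantee

**Theorem 1.** *Algorithm 1 uses $O(NL^{10})$ bits in total. Under Assumption 1, for every set $\mathcal C$ of honest agents and every arm $a$,*
$$\mathbb E[\mathrm{Reg}(\mathcal C,a)]\le4\varepsilon T_{\mathcal C}+\frac{2000L^4Z}{\varepsilon}.$$
*With $1/\varepsilon=\max\{3,\lceil\sqrt{T/(L^4Z)}\rceil\}$, the expected regret is $O(L^2\sqrt{(K+NL^9)T})$.*

**Remarks:**

**1. Regret scaling** - For $K\ge2$ and $T\ge N+K$, the rate is optimal up to polylogarithmic factors even with unlimited memory. This follows from the $\Omega(\sqrt{KT})$ bound of [2] and Theorem 3(i).

**2. Communication** - An honest agent publishes $O(L^9)$ arm IDs over the whole horizon and never publishes a loss.

### 3.4 Proof Sketch (Theorem 1)

A candidate affects nothing else until it is recruited or recommended, provided the lanes do not fill up. We can therefore couple it with a fictitious candidate that follows a random walk. Up to scaling and a small penalty, the drift of this walk is the learner's regret against $a$.

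If the walk rises by $W$ and the threshold is at most $H$, then at least $W-H$ starting rounds lead to a recommendation. Candidates for $a$ are born in proportion to its multiplicity on the board. So, apart from the thresholds, each $\widetilde O(Z/\varepsilon)$ of regret doubles that multiplicity. This can happen only $L$ times.

Large thresholds pay for themselves. In expectation, the height that a candidate gains is at most the loss that its tests save. An agent with threshold $H$ has already collected height $V(H-1)$.

It remains to show that the lanes do not fill up. The coupling bounds the number of low candidates. If many candidates were high, random recruits would capture enough of the later gains to erase the lead of an earlier candidate. Appendix C gives the proof.

## 4 *Full Feedback* Algorithm

**Algorithm 2.** Partition the arms into $q$ nonempty groups of size at most $\lceil K/q\rceil$. Run an independent copy of Algorithm 1 on each group, with its own board. In each round, the active agent obtains one arm from every copy and chooses among them with exponential weights. It then gives each copy the loss of the arm that copy proposed.

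### 4.1 Regret Guarantee

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every $S\ge c_0NL^{10}$, Algorithm 2 can be tuned to use at most $S$ bits and, under Assumption 1, to satisfy*
$$\mathbb E[\mathrm{Reg}(\mathcal C,a)]=O\Big(L^7\sqrt{NT(1+K/S)}\Big)$$
*for every set $\mathcal C$ of honest agents and every arm $a$.*

**Remarks:**

**1. Benefit of collaboration** - When $K=N$, polylogarithmically many bits per agent give regret $\widetilde O(\sqrt{NT})$. The guarantee of [15], applied to each agent with the same memory, is $\widetilde O(N\sqrt T)$.

**2. Limitations** - The logarithmic factors are large, and we have not optimized them. We do not recover the exact form $O(\sqrt{T(N+\log K)})$ of [9], nor its refinement for small sets $\mathcal C$. Whether the exact form is attainable with $\widetilde O(N+K)$ bits remains open.

## 5 Lower Bounds

The lower bounds hold even for a central algorithm with full feedback and only honest agents. It keeps $S\ge1$ bits between rounds and has free access to the clock and to a random tape. In each statement, $K\ge2$, $c>0$ is an absolute constant, and the inequality holds for some instance and some fixed $\mathcal C$ and $a$.

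**Theorem 3.** *For losses fixed in advance, every such algorithm satisfies:*

*(i) if $T\ge N$, then $\mathbb E[\mathrm{Reg}(\mathcal C,a)]\ge c\sqrt{NT}$;*

*(ii) if $T\ge N$ and $S\le N/2$, then $\mathbb E[\mathrm{Reg}(\mathcal C,a)]\ge cT$;*

*(iii) if $T\ge NK$, then $\mathbb E[\mathrm{Reg}(\mathcal C,a)]\ge c\sqrt{NKT/S}$.*

Parts (i) and (iii) match Theorem 2. Parts (ii) and (iii) show that both terms of the memory bound $N+K$ are needed. The next result shows that obliviousness is needed too.

**Theorem 4.** *Suppose $T\ge NK$ and an agent's losses may depend on its own earlier pulls. Then every such algorithm satisfies*
$$\mathbb E[\mathrm{Reg}(\mathcal C,a)]\ge c\sqrt{NT\cdot\frac{NK}{S+N\log_2K}}.$$

Both theorems are proved in Appendix E.

## Appendix A: Related Work Revisited

Awerbuch and Kleinberg [3] introduced collaborative bandits with dishonest users. Their coalitions must agree on expected losses at each time. Vial et al. [19] treat malicious recommendations in stochastic bandits. Pal et al. [14] obtain regret $\widetilde O(\sqrt{(N+K)T})$ for stochastic users in a few clusters, under incoherence assumptions and without a memory constraint.

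The following ingredients come from earlier work.

- Sampling and evicting a pool of arms follows [16].
- From [15] we take dyadic checkpoints, the grouping in Algorithm 2, and the device of letting only a random fraction of the pool influence the rest.
- The slot update combines the Prod rule [6], implicit exploration [12] and a weight floor in the spirit of [11].
- Counting last visits of a walk is the classical ladder-point argument.
- Theorem 3(iii) extends the planted-coordinate instances of [17, 18] by giving each agent a hidden sign.
- Theorem 4 combines the idea of attacking played arms [15] with the standard analysis of communication-limited mean estimation [1, 10].

## Appendix B: Notations Revisited

Until the last step of Appendix C we fix an honest agent $i$ and use its own round numbers $1,\dots,T_i$. Put
$$\kappa=\frac\pi3=\frac LV,\qquad \lambda=\frac{4mL^2}\varepsilon,\qquad h=\frac{2L^3}\varepsilon .$$
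Then $h/\kappa=12L\lambda$, $\kappa\lambda\ge3L/\varepsilon$ and $\rho h/\pi=m/16$. Since $L\ge100\log_2(2NKT)\ge100$,
$$\ln(D(T+1))\le L,\qquad 1+\log_2Z\le L,\qquad 120m^2L^2KT^3\le e^L. \tag{1}$$

Write $\ell_t(P_t)$ for the mean loss under $P_t$. For an interval $I$, define
$$r_t(a)=\ell_t(P_t)-\ell_t(a),\qquad g_a(I)=\sum_{t\in I}(r_t(a)-2\varepsilon).$$
Given the past, a candidate with arm $a$ makes a step in $\{-1,0,1\}$ in round $t$. The step is nonzero with probability at most $\pi$, and its mean is
$$\kappa(r_t(a)-3\varepsilon). \tag{2}$$

Let $\omega_t(a)\ge1$ be the multiplicity of $a$ on the board at the start of round $t$. It is nondecreasing in $t$, and $\sum_a\omega_t(a)\le Z$. The *phase* of $a$ in round $t$ is $\lfloor\log_2\omega_t(a)\rfloor$. By (1) there are at most $L$ phases.

Blocks are dyadic intervals with at most $L$ different lengths, and distinct blocks of equal length are disjoint. The successive blocks of a candidate have strictly increasing lengths. For $x<t$, write $B_t(x)=B(x)\cap[1,t]$. The *cohort* of $x$ is the set of candidates that face step 2 in round $x$.

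## Appendix C: Proof of Theorem 1

We first bound the number of high candidates. We then construct the coupling and use it to bound the number of low candidates. Finally, we charge regret to recommendations.

### C.1 Intermediate Results

**Lemma 5.** *Except with probability $(D+m+1+KL^2)T^2e^{-L}$, all of the following hold.*

*(E1) If arm $a$ stays in one slot throughout an interval $I$, then $g_a(I)\le\lambda$.*

*(E2) If a candidate with arm $a$ is present throughout $I$, its steps in $I$ sum to at most $\kappa(g_a(I)+\lambda)$.*

*(E3) For $x<t$, order the cohort of $x$ by increasing loss on $B_t(x)$, breaking ties by birth. If the cohort has at least $2L^2$ members, one of the first $2L^2$ is recruited.*

*(E4) Fix $x<t$, an arm $c$, an integer $0\le k<L$ and $\gamma\in\{8\lambda2^j:0\le j<L\}$. Call $y<t$ eligible if $\nu(y)=k$, $B_t(y)\subseteq B_t(x)$, and some member of the cohort of $y$ has loss on $B_t(y)$ at least $\gamma-\lambda$ below that of $c$. Call $y$ a hit if such a member is recruited. If $16L^2$ rounds are eligible, at least $4L$ are hits.*

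*Proof.* (E1) Before rounding, the update preserves $\sum_fw_f$. Hence all weights are integers in $[1,D(T+1)]$.

Fix a slot $f$, holding arm $a_t$ in round $t$. In a learning round put $\delta=\mathbf 1(f=e)\eta X/(p_f+\eta)<1$. The new weight $w_f'$ satisfies
$$\frac{w_f}{w_f'}\le\frac1{(1+\eta z)(1-\delta)}\le1-\eta z+\eta^2+\frac\delta{1-\delta}.$$
Given the past, $\mathbb E[\delta/(1-\delta)]=\eta\ell_t(a_t)$ and $\mathbb E[z]\ge\ell_t(P_t)-D\eta$. Also $\eta\le D\eta=\varepsilon$, and the round is a learning round with probability $1/2$. Therefore
$$\mathbb E[w_f/w_f'\mid\text{past}]\le\exp\big(-\tfrac\eta2(r_t(a_t)-2\varepsilon)\big).$$
Multiply over $I$ and apply Markov's inequality. Except with probability $e^{-L}$,
$$\tfrac\eta2\sum_{t\in I}(r_t(a_t)-2\varepsilon)\le L+\ln(D(T+1))\le2L.$$
Since $4L/\eta=\lambda$, a union bound over slots and intervals gives (E1).

(E2) Fix a lane and let $\theta=\varepsilon/3$. When the lane holds arm $a$, (2) shows that its step $\xi_t$ satisfies
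$$\mathbb E[e^{\theta\xi_t}\mid\text{past}]\le1+\theta\kappa(r_t(a)-3\varepsilon)+\theta^2\pi\le e^{\theta\kappa(r_t(a)-2\varepsilon)}.$$
So the sum of $\xi_t-\kappa(r_t(a)-2\varepsilon)$ over the occupied rounds of $I$ exceeds $L/\theta\le\kappa\lambda$ with probability at most $e^{-L}$. Take a union bound over lanes and intervals.

(E3) The losses are fixed in advance, so the order is determined before the coins at $x$ are tossed. Each pair $(x,t)$ fails with probability at most $(1-1/(2L))^{2L^2}\le e^{-L}$.

(E4) Eligibility of $y$ is likewise determined before the coins at $y$. An eligible round is a hit with conditional probability at least $1/(2L)$. So each choice of parameters fails with probability at most $\mathbb P(\mathrm{Bin}(16L^2,1/(2L))<4L)\le e^{-L}$. There are at most $KL^2T^2$ choices. ∎

**Proposition 6.** *Under (E1)–(E4), fewer than $m/2$ candidates have height at least $h$ just before step 2 of any round $t$.*

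*Proof.* Suppose there are $64L^7$ such candidates. The rounds from just after a candidate's birth to $t$ split into at most $L$ *pieces* $B_t(x)$, one for each of its checkpoints $x<t$. Identify a candidate with its arm when writing $g$. By (E2), each of these candidates $b$ satisfies
$$\sum_{\text{pieces }I}g_b(I)\ge h/\kappa-\lambda\ge8L\lambda. \tag{3}$$
For each one, fix a *best piece* $B_t(y)$ maximizing $g_b$. The maximum lies in $[8\lambda,T]$, and hence in $[\gamma,2\gamma)$ for one of the $L$ values of $\gamma$ in (E4). At least $64L^5$ candidates share the same $\gamma$ and the same $k=\nu(y)$.

*Many disjoint best pieces.* Fewer than $2L^2$ members of the cohort of $y$ have $g_b(B_t(y))>\lambda$. Indeed, if the cohort has at least that many members, (E3) gives a recruit among the first $2L^2$. By (E1), this recruit and everyone after it have $g\le\lambda$.

We can therefore pick $32L^3$ candidates whose best pieces have distinct starts $y_1<\dots<y_{32L^3}$. These pieces are disjoint. Call the first $16L^3$ candidates *early*, and the last $16L^3$ best pieces *late*.

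*A common piece.* Let $t_0$ be the first round of the first late piece. At $t_0$, each early candidate has passed its best piece, so its current block is longer than $2^k$. At most $L$ blocks contain $t_0$. Hence $16L^2$ early candidates share their piece at $t_0$, and therefore all their later pieces.

These at most $L$ shared pieces cover $[t_0,t]$. Their blocks are dyadic and longer than $2^k$, so each late piece lies inside one of them. Thus some shared piece $I=B_t(x)$ contains $16L^2$ late pieces.

By (E3), some $c$ among the first $2L^2$ members of the cohort of $x$ is recruited. This cohort contains $16L^2$ early candidates, so one of them, $b$, comes after $c$. Then $g_b(I)\le g_c(I)$.

*The learner beats $c$ on $I$.* Arm $c$ holds a slot throughout $I$. On each late piece inside $I$, the owner of the piece has $g\ge\gamma$, while $g_c\le\lambda$. So the start of that piece is eligible, and (E4) gives $z\ge4L$ hits.

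On the piece of a hit, (E1) applied to its recruit gives $g_c\le\lambda-(\gamma-\lambda)$. These pieces are disjoint. The rest of $I$ consists of at most $z+1$ intervals, each with $g_c\le\lambda$. Therefore
$$g_b(I)\le z(2\lambda-\gamma)+(z+1)\lambda\le-z\gamma/2\le-2L\gamma .$$
Each other piece of $b$ contributes less than $2\gamma$. The sum in (3) is then negative, a contradiction. ∎

### C.2 Coupling Real Candidates with Fictitious Candidates

For the analysis, set aside $m$ *fictitious lanes* within the idle outcome, each of probability $\pi$. In a round of fictitious lane $j$, use fresh coins to draw, for every arm $a$, a step with the law that a test of $a$ would have. Let $W^{j,a}_t$ be the sum of these steps through round $t$. They do not affect the algorithm.

Each round $s$ of fictitious lane $j$ starts a *fictitious candidate* $(j,a,s)$, whose height after round $t\ge s$ is $W^{j,a}_t-W^{j,a}_s$.

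- It *falls* when a later round of its lane leaves its height at most $0$.
- It *succeeds* in the first round in which its height reaches the agent's current threshold, if it has not fallen earlier.

A real candidate succeeds when it is recommended. A candidate of either kind is *timely* if it succeeds and its arm has the same phase in its rounds of birth and success.

Fix $k\le m$ distinct rounds $s_1,\dots,s_k$ and arms $a_1,\dots,a_k$. Let $\mathsf R$ be the whole system with round $s_j$ forced to attempt a birth of $a_j$, for every $j$. Call these candidates *marked*. Let $\mathsf F$ be the system with round $s_j$ forced to belong to fictitious lane $j$. Multiplying the conditional probabilities of the forced outcomes shows that, for every nonnegative function $\Phi$ of the run,
$$\mathbb E[\Phi\,\mathbf 1(\text{each }s_j\text{ attempts a birth of }a_j)]=\mathbb E_{\mathsf R}\Big[\Phi\prod_j\frac{\rho\,\omega_{s_j}(a_j)}Z\Big], \tag{4}$$
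$$\mathbb E[\Phi\,\mathbf 1(\text{each }s_j\text{ belongs to fictitious lane }j)]=\pi^k\,\mathbb E_{\mathsf F}[\Phi]. \tag{5}$$

**Lemma 7.** *There is a coupling of $\mathsf R$ and $\mathsf F$ in which the recruitment coins of the marked candidates are independent of $\mathsf F$, and the following hold until $\mathsf R$ skips a birth or removes a marked candidate.*

*(a) The board histories agree. The agents' states agree, apart from the marked candidates and the numbering of lanes.*

*(b) The $j$-th marked candidate has the height of $(j,a_j,s_j)$. This includes any test that causes its removal.*

*Proof.* Use induction on the global round. Other agents, honest or not, see agent $i$ only through the board. Give them the same coins in both systems.

In an unforced round of agent $i$, both systems assign the same probabilities to learning, to each birth, and to testing each unmarked candidate. Match these outcomes and their coins.

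Once the $j$-th marked candidate is born, match its test with fictitious lane $j$ in $\mathsf F$. Both have probability $\pi$. Since $P_t$ agrees, their steps have the same law and can be made equal. All remaining outcomes leave the state unchanged, so they can be matched with each other.

In a forced round, step 1 only adds the marked candidate to $\mathsf R$. In step 2, use the same coins for unmarked candidates and independent coins for marked ones. ∎

**Proposition 8.** *Let $\mathcal G_i$ be the event that agent $i$ never holds $m$ candidates. Then $\mathbb P(\mathcal G_i^c)\le\kappa/T$.*

*Proof.* Let $Q_t$ count the candidates of height below $h$ just before step 2 of round $t$. Set $Q_t=0$ if the agent has skipped a birth by then.

Fix $j$ and $a$, and consider $(j,a,s)$ and $(j,a,s')$ with $s<s'\le t$. If neither has fallen by $t$, then $W^{j,a}_{s'}>W^{j,a}_s$, so their heights differ. These heights are nonnegative integers. Hence at most $h$ such candidates are unfallen and below height $h$ at time $t$.

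Give $(j,a,s)$ the weight $\omega_s(a)/Z\le\omega_t(a)/Z$. For each $j$, the total weight of the unfallen candidates below height $h$ is then at most $h$.

Take $k=m/2$. Write $Q_t(Q_t-1)\cdots(Q_t-k+1)$ as a sum over ordered choices of $k$ distinct birth rounds and their arms. Applying (4), Lemma 7 and (5) to each term gives
$$\mathbb E[Q_t(Q_t-1)\cdots(Q_t-k+1)]\le(\rho h/\pi)^k=(m/16)^k.$$
Thus $\mathbb P(Q_t\ge k)\le(m/16)^k/k!\le(e/8)^{m/2}\le e^{-L}$.

No birth is skipped before the agent first holds $m$ candidates. At that moment, Proposition 6 shows that either $Q_t\ge m/2$ or one of (E1)–(E4) fails. By Lemma 5 and (1),
$$\mathbb P(\mathcal G_i^c)\le5mL^2KT^2e^{-L}\le\kappa/T.\qquad∎$$

### C.3 Completing the proof of Theorem 1

Fix the comparator $a$ and write $W_t=W^{1,a}_t$. Let $U_i$ be the number of timely fictitious candidates $(1,a,s)$ at agent $i$. Let $H$ be the agent's final threshold.

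**Proposition 9.** $\ \mathbb E[\mathrm{Reg}(\{i\},a)]\le4\varepsilon T_i+V+\mathbb E[U_i]/\kappa$.

*Proof.* Split the agent's rounds into at most $L$ intervals according to the phase of $a$. Consider one of them, $(x,y]$.

For each integer $z$ with $W_x<z\le W_y-H$, let $s$ be the last round of fictitious lane $1$ in $(x,y]$ with $W_s=z$. It exists because steps are at most $1$. Every later round of that lane up to $y$ leaves $W$ above $z$, since otherwise the walk would visit $z$ again.

So $(1,a,s)$ does not fall by round $y$, and its height reaches $H$. The threshold is nondecreasing and at most $H$, so the candidate succeeds by round $y$ and is timely. Different $z$ give different $s$. Summing over the intervals yields $W_{T_i}\le U_i+LH$. By (2),
$$\mathbb E\sum_tr_t(a)=3\varepsilon T_i+\frac{\mathbb E[W_{T_i}]}\kappa\le3\varepsilon T_i+\frac{\mathbb E[U_i]}\kappa+V\,\mathbb E[H]. \tag{6}$$

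Next we compare the actual loss with that of $P_t$. The agent pulls each present candidate with probability $\kappa$, and otherwise pulls from $P_t$. Its conditional mean loss is therefore $\ell_t(P_t)-\kappa\sum_br_t(b)$, where $b$ ranges over the candidates. By (2), this is at most $\ell_t(P_t)$ minus the mean total step of the real candidates.

The sum of all real steps equals the sum of the candidates' final heights. Each final height is at least $-1$, and the expected number of births is at most $\rho T_i$. The recommended candidates contribute at least $V(H-1)$, since $V$ of them were recommended at each of the thresholds $1,2,\dots,H/2$. Hence
$$\mathbb E\sum_t\big(\ell_t(I_t)-\ell_t(P_t)\big)\le\rho T_i-V\,\mathbb E[H-1]. \tag{7}$$
Add (6) and (7), and use $\rho\le\varepsilon$. ∎

It remains to bound the sum of the $U_i$. Apply Lemma 7 with $k=1$, round $s$ and arm $a$. The marked candidate has at most $L$ checkpoints, so with probability at least $1/2$ none of its coins recruits it. If $\mathcal G_i$ holds in $\mathsf F$, the one extra candidate causes no skipped birth in $\mathsf R$. Therefore
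$$\mathbb P_{\mathsf R}(\text{the marked candidate is timely})\ge\tfrac12\,\mathbb P_{\mathsf F}\big((1,a,s)\text{ is timely},\ \mathcal G_i\big).$$

Let $A_i$ be the sum of $1/\omega_s(a)$ over the birth rounds $s$ of agent $i$'s timely real candidates with arm $a$. Summing over $s$ and using (4) and (5),
$$\mathbb E[A_i]\ge\frac\rho{2Z\pi}\,\mathbb E[U_i\mathbf 1(\mathcal G_i)].$$

Across all honest agents, at most $2^j$ recommendations of $a$ are made in rounds of phase $j$, because each one increases the multiplicity. Each timely one contributes at most $2^{-j}$. So $\sum_iA_i\le L$, whatever the dishonest agents do.

Since $U_i\le T_i$, Proposition 8 now gives
$$\sum_{i\text{ honest}}\frac{\mathbb E[U_i]}\kappa\le\frac{6ZL}\rho+1=\frac{1536L^4Z}\varepsilon+1.$$
Summing Proposition 9 over $\mathcal C$ and using $NV+1\le Z$ proves the first regret bound. The tuned bound follows by substitution when $T\ge L^4Z$, and from $\mathrm{Reg}\le T$ otherwise.

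Finally, no height exceeds $T$. An agent thus makes at most $V(1+\log_2T)\le VL$ recommendations and respects its quota. Each slot, lane and board entry takes $O(L)$ bits, so the memory is $O(N(D+m+VL)L)=O(NL^{10})$. ∎

## Appendix D: Proof of Theorem 2

Take $q=\min\{K,\lfloor S/(c_0NL^{10})\rfloor\}$ and tune each copy as in Theorem 1. Each agent rounds the losses of the $q$ proposals to $\{0,1\}$ at random, without bias, and stores their cumulative sums. These counters and the $q$ copies fit in $S$ bits if $c_0$ is large enough.

Over $n$ rounds, exponential weights with rate $\theta$ has regret at most $(\ln q)/\theta+\theta n/8$ against each of $q$ experts, for every loss sequence in $[0,1]$ [5, Theorem 2.2]. With $\theta=\sqrt{N/T}$, these terms sum to $O(L\sqrt{NT})$ over all agents.

Consider the copy containing $a$. It does not depend on the final choices of the agents. The coins of the other copies are independent of its own, so we may treat them as part of the dishonest agents' randomness. Theorem 1 therefore applies to this copy, and
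$$\mathbb E[\mathrm{Reg}(\mathcal C,a)]=O\Big(L\sqrt{NT}+L^2\sqrt{(\lceil K/q\rceil+NL^9)T}\Big).$$
The claim follows from $\lceil K/q\rceil=O(1+KNL^{10}/S)$. ∎

## Appendix E: Proofs of Lower Bounds

Agents act in the order $1,\dots,N$ for $\tau=\lfloor T/N\rfloor$ *cycles*. Any remaining rounds have zero loss. Note that $N\tau\ge T/2$. We bound the regret averaged over a random instance, so we may fix the algorithm's random tape. A *coin of bias* $\beta$ is a variable $Y\in\{\pm1\}$ with mean $\beta$, and it produces the loss $(1-Y)/2$. Coins are independent given their biases.

### E.1 Proof of Theorem 3

**Parts (i) and (ii).** Draw $\sigma\in\{\pm1\}^N$ uniformly. For agent $i$, arm $1$ uses coins of bias $\Delta\sigma_i$, and all other arms have loss $1/2$.

Regard pulling arm $1$ as guessing $\sigma_i=1$, and any other pull as guessing $\sigma_i=-1$. Each wrong guess adds $\Delta/2$ to the expectation of
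$$\mathrm{Reg}(\{i:\sigma_i=1\},1)+\mathrm{Reg}(\{i:\sigma_i=-1\},2),$$
and a correct guess adds nothing.

For (i), take $\Delta=1/(4\sqrt\tau)$. The divergence between the two possible laws of an agent's coins is at most $3\tau\Delta^2=3/16$. By Pinsker's inequality, each guess is wrong with probability at least $1/3$.

For (ii), take $\Delta=1$, and let $M$ be the memory state at the start of a cycle. Agent $i$'s guess in that cycle is a function of $M,\sigma_1,\dots,\sigma_{i-1}$. With entropy measured in bits,
$$\sum_i\mathrm H(\sigma_i\mid M,\sigma_1,\dots,\sigma_{i-1})=\mathrm H(\sigma\mid M)\ge N-S\ge N/2.$$
By Fano's inequality and concavity of the binary entropy, the average error probability in the cycle is at least $1/10$.

In both cases, one of the two sets has regret $\Omega(\Delta N\tau)$.

**Part (iii).** Draw $a\in[K]$ and $\sigma\in\{\pm1\}^N$ uniformly, and put $\Delta^2=10^{-4}K/(S\tau)$. Since $\tau\ge K$, we have $2\Delta^2S\le1$. Under $\mathbb P_{a,\sigma}$, arm $a$ has bias $\Delta\sigma_i$ for agent $i$, and all other coins are fair. Under $\mathbb P_0$, every coin is fair.

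Fix a round $t\le N\tau$. Let $M_1,\dots,M_n$ be the states after each complete cycle before $t$, followed by the state at the start of $t$. Then $n\le\tau$, and $I_t$ is a function of $M_n$. Each $M_j$ is a function of $M_{j-1}$ and a fresh array of coins indexed by $[N]\times[K]$.

Given $M_{j-1}$, let $f_\mu$ be the indicator of $M_j=\mu$ as a function of this array, and let $\alpha_\mu=\mathbb E_0f_\mu$. The Fourier expansion gives
$$\mathbb E_{a,\sigma}f_\mu-\alpha_\mu=\sum_{\emptyset\ne A\subseteq[N]}\Delta^{|A|}\,\widehat f_\mu(A\times\{a\})\prod_{i\in A}\sigma_i.$$
We use the hypercontractive inequality $\sum_J\Delta^{2|J|}\widehat f(J)^2\le\|f\|_{1+\Delta^2}^2$ for real functions on the uniform cube [13, Chapter 9].

Let $1+x_j$ be the likelihood ratio of $M_j$ given $M_{j-1}$, under $\mathbb P_{a,\sigma}$ relative to $\mathbb P_0$. Averaging over $\sigma$ removes the cross terms from the square of the expansion. Averaging also over $a$ and over $\mathbb P_0$,
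$$\mathbb E[x_j^2\mid M_{j-1}]\le\frac1K\sum_{\mu:\,\alpha_\mu>0}\frac{\alpha_\mu^{2/(1+\Delta^2)}-\alpha_\mu^2}{\alpha_\mu}\le\frac{\sum_\mu\alpha_\mu^{1-2\Delta^2}-1}K\le\frac{2^{2\Delta^2S}-1}K\le\frac{2\Delta^2S}K .$$
The third inequality uses concavity and the fact that there are at most $2^S$ states.

Under $\mathbb P_0$ the $x_j$ are martingale differences, so $\mathbb E(\sum_jx_j)^2=\mathbb E\sum_jx_j^2\le2\cdot10^{-4}$. With probability at least $0.96$, both $\sum_jx_j^2\le0.01$ and $|\sum_jx_j|\le0.1$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the full likelihood ratio is then at least $e^{-0.11}$.

Under $\mathbb P_0$, the pull $I_t$ is independent of $(a,\sigma)$. The event $\{\sigma_{i_t}=1,\ I_t\ne a\}$ thus has probability $(1-1/K)/2\ge1/4$. In the planted instance its probability is at least $e^{-0.11}(0.25-0.04)>1/8$.

Each such round adds $\Delta/2$ to the expected regret of $\{i:\sigma_i=1\}$ against $a$, and other rounds add nothing. This regret is therefore at least $\Delta N\tau/16=\Omega(\sqrt{NKT/S})$. ∎

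### E.2 Proof of Theorem 4

Put $S'=S+N\log_2K$. If $K<16$, then $NK/S'\le16$ and Theorem 3(i) suffices. So assume $K\ge16$, and set
$$d=\Big\lceil\frac{8\tau}K\Big\rceil\le\frac{9\tau}K,\qquad\Delta=\frac1{36}\sqrt{\frac{NK}{S'\tau}}\le\frac1{36}.$$

Draw $\sigma\in\{\pm1\}^{N\times K}$ uniformly. In each cycle, draw a coin $Y_j$ of bias $\Delta\sigma_j$ for every pair $j=(i,a)$. This coin gives the loss of arm $a$ for agent $i$, unless $i$ has already pulled $a$ at least $d$ times. In that case the pair is *spent* and its loss is $1/2$. Each agent has at most $K/8$ spent arms.

Let $n_j\le d$ count the pulls of $j$ made while it is not spent. We first show that
$$\mathbb E\sum_j\sigma_jn_j\le N\tau/4. \tag{8}$$

The *message* $M$ of a cycle consists of its $N$ pulls and its final memory state. It takes at most $2^{S'}$ values and is a function of the earlier messages and that cycle's coins $Y$. Let $\mathbb P_\sigma$ be the law of all messages, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped.

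Fix $\sigma$ and the earlier messages. The likelihood ratio of $M$ under $\sigma^j$ relative to $\sigma$ is $1+x_j$, where
$$x_j=-\frac{2\Delta\sigma_j}{1-\Delta^2}\big(\mathbb E[Y_j\mid M]-\mathbb E[Y_j]\big)\ge-\frac12.$$
The conditional divergence is $-\mathbb E\ln(1+x_j)\le\mathbb E x_j^2$. By Pinsker's inequality and independence of the $Y_j$, with information measured in nats,
$$\sum_j\mathbb E\big(\mathbb E[Y_j\mid M]-\mathbb E[Y_j]\big)^2\le2\sum_j\mathrm I(Y_j;M)\le2\,\mathrm I(Y;M)\le2S'\ln2.$$
The chain rule over cycles now gives $\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le8\Delta^2S'\tau$ for every $\sigma$.

Each $n_j\in[0,d]$ is a function of the messages. By symmetry of $\sigma$, Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_j\sigma_jn_j\le\frac d2\,\mathbb E\sum_j\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\le d\Delta\sqrt{NKS'\tau}\le\frac{N\tau}4 .$$
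This proves (8).

Let $\mathcal C_a=\{i:\sigma_{i,a}=1\}$, and let $\phi_i$ be the fraction of positive signs in row $i$. Then $\mathbb E\phi_i=1/2$ and $\mathbb E|\phi_i-1/2|\le1/(2\sqrt K)\le1/8$. Averaging over the comparator,
$$\frac1K\sum_a\mathrm{Reg}(\mathcal C_a,a)=\sum_{t\le N\tau}\frac1K\sum_{a:\,\sigma_{i_t,a}=1}\Big(\frac12-\ell_t(a)\Big)-\sum_{t\le N\tau}\phi_{i_t}\Big(\frac12-\ell_t(I_t)\Big).$$

At most $K/8$ arms of each agent are spent, so the first term has mean at least $\frac\Delta2N\tau(\frac12-\frac18)$. For the second, write $\phi_i=\frac12+(\phi_i-\frac12)$ and use (8). Its mean is at most $\frac\Delta2(\frac{N\tau}8+\frac{N\tau}8)$.

Hence some $\sigma$ and $a$ satisfy
$$\mathbb E[\mathrm{Reg}(\mathcal C_a,a)]\ge\frac{\Delta N\tau}{16}=\Omega\Big(\sqrt{NT\cdot NK/S'}\Big).\qquad∎$$
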